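# The Robins–Wang cross-moment for predictive mean matching: a short derivation of its limit

Claude

*Autonomous unpublished manuscript*

## Abstract

The Robins–Wang variance estimator for multiple imputation depends on a cross-moment between analysis and imputation scores. Yu, D'Agostino McGowan and Williamson constructed this cross-moment for predictive mean matching by differentiating smoothed donor probabilities. They found its limit for a fixed recipient and known matching coefficients, by approximating the normal integral with kernel-weighted sums over pairs of donors. We show that the cross-moment is, in every sample, exactly an expectation over one randomly selected donor. The limit then follows from dominated convergence and a one-line variance bound, with no quadrature argument. The proof needs no additional assumptions and allows the donor pool to grow. We also give brief derivations of the accompanying parametric variance formula and of the positive semidefiniteness of the variance estimator.

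## 1 Introduction

Medical studies with incomplete records are often analyzed by multiple imputation (MI), with standard errors obtained from Rubin's rules (Rubin, 1987). These standard errors can err in either direction when the imputer's and analyst's procedures are uncongenial (Meng, 1994). Robins and Wang (2000), hereafter RW, gave a sandwich estimator that avoids this problem for parametric imputation. It depends on a cross-moment $\kappa$, which measures how the mean analysis score responds to the imputation parameters.

Predictive mean matching (PMM) has no smooth imputation density from which to compute $\kappa$. Large-sample results for matching on an estimated index have therefore relied on Le Cam's third lemma (Abadie and Imbens, 2016; Yang and Kim, 2020). Yu, D'Agostino McGowan and Williamson (2026), hereafter YMW, instead smooth the donor probabilities with a normal kernel and differentiate them. They prove that a recipient's contribution to the resulting cross-moment converges to
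$$
G'(t)\{x_0-\mu_x(t)\}^\top .
$$
Here $x_0$ and $t$ are the recipient's predictors and prediction. For a donor with prediction $a$, $G(a)$ is the recipient's expected analysis score and $\mu_x(a)$ is the donor's mean predictor vector. This form is familiar from single-index regression (Ichimura, 1993). YMW label no statement as a theorem. We take this limit, equation (6) in their Appendix A.2, as their main theorem, because it is their principal new asymptotic result. Their parametric variance formula is an application of the RW linearization.

The proof of YMW, which is the only one we know, sums over pairs of donors $k$ places apart, where $k$ is the pool size. Its weights are of the type used by Priestley and Chao (1972) and need not add to one. The proof therefore splits the pairs into $k$ residue classes and bounds a midpoint-rule error in each class. It then controls the weight far from $t$, passes to the limit in weighted averages of difference quotients and predictor means, and allows for donors shared between pairs.

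We replace these steps by an exact identity. When terms are collected by donor, the fundamental theorem of calculus turns the cross-moment into an expectation under the donor distribution itself. Because this is a probability distribution, there is no total mass to estimate. Because each donor appears once, there is no overlap to count. For $k=1$ the donor probabilities are the kernel weights of Gasser and Müller (1979), and exchanging a score for a derivative is in the spirit of Stein (1981). We use no result from either paper. Two observations are retained from YMW: the selection intervals of donors $k$ places apart share an endpoint, and the variance can be bounded by the largest weight times the total weight.

Section 2 defines the estimator and the donor probabilities. Section 3 states the results, and Section 4 discusses their scope. Appendix A contains the proofs.

## 2 Variance estimation after imputation

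### 2.1 Data and notation

Let $O_1,\dots,O_n$ be independent, identically distributed observed records, and let $P_n$ denote an average over them. In completed dataset $p=1,\dots,m$, record $i$ has analysis score $U_i^{(p)}(\beta)$, and $\hat\beta^{(p)}$ solves $P_nU_i^{(p)}(\beta)=0$. The MI estimate is $\hat\beta=m^{-1}\sum_p\hat\beta^{(p)}$. We use the Euclidean norm for vectors and the Frobenius norm for matrices.

### 2.2 The Robins–Wang components

Let $d_i^{(p)}$ be the estimated influence of record $i$ on the imputation parameters. Write $\bar d_i$ and $\bar U_i$ for the averages of $d_i^{(p)}$ and $U_i^{(p)}(\hat\beta^{(p)})$ over imputations. Under PMM, each recipient's score is transferred to its donor before averaging. With $\hat\tau$ the negative mean derivative of the analysis score, the estimator of YMW is
$$
\hat\Gamma=n^{-1}\hat\tau^{-1}\hat\Delta(\hat\tau^{-1})^\top,
\qquad
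\hat\Delta=\hat\Omega+\hat\kappa\hat\Lambda\hat\kappa^\top+\hat C,
$$
where
$$
\hat\Omega=P_n\bar U_i\bar U_i^\top,\qquad
\hat\Lambda=\frac1m\sum_pP_nd_i^{(p)}d_i^{(p)\top},\qquad
\hat C=P_n(\hat\kappa\bar d_i\bar U_i^\top+\bar U_i\bar d_i^\top\hat\kappa^\top).
$$
For a parametric model, $\hat\kappa$ averages products of analysis and imputation scores. For PMM, it is $(nm)^{-1}$ times the sum, over recipients and imputations, of the matrices $\mathcal K$ defined next.

### 2.3 Donor probabilities and the PMM cross-moment

Fix one recipient, with predictors $x_0$ and prediction $t$. Number the donors so that their predictions, assumed distinct, satisfy $a_1<\dots<a_N$, and let $x_1,\dots,x_N$ be their predictors. Put $a_j=-\infty$ for $j<1$ and $a_j=+\infty$ for $j>N$. For a pool size $k\le N$ and $1\le j\le N$, define
$$
\ell_j=\tfrac12(a_{j-k}+a_j),\qquad u_j=\tfrac12(a_j+a_{j+k}).
$$
The donors closer than donor $j$ to a point $y$ form a block of consecutive indices adjacent to $j$. Apart from ties, donor $j$ is thus one of the $k$ nearest to $y$ exactly when $\ell_j<y<u_j$. These intervals are the catchment areas of Abadie and Imbens (2006).

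The smoothed matching rule draws $T=t+sZ$, where $s>0$ and $Z\sim N(0,1)$, and then draws $J$ uniformly from the $k$ donors nearest to $T$. We write $P_*$ and $E_*$ for probability and expectation over this draw, with the data held fixed. If $f$ is the $N(t,s^2)$ density, then $(J,T)$ has joint density
$$
k^{-1}f(y)\,\mathbf 1\{\ell_j<y<u_j\}.
\tag{1}
$$
The donor probabilities are therefore
$$
p_j=P_*(J=j)=\frac1k\left\{\Phi\Big(\frac{u_j-t}{s}\Big)-\Phi\Big(\frac{\ell_j-t}{s}\Big)\right\}.
$$

Predictions are linear in the predictors. Adding $\delta$ to the matching coefficients thus changes $a_j-t$ by $-v_j^\top\delta$, where $v_j=x_0-x_j$. With $s$ fixed, the gradient of $p_j$ at $\delta=0$ is
$$
\dot p_j=\frac{f(\ell_j)(v_{j-k}+v_j)-f(u_j)(v_j+v_{j+k})}{2k}.
\tag{2}
$$
Throughout, any term containing the factor $f(\pm\infty)$ is zero.

Let $G(a)$ be the recipient's expected analysis score, a column vector, when the donor has prediction $a$. The recipient's contribution to the cross-moment is
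$$
\mathcal K=\sum_{j=1}^NG(a_j)\,\dot p_j^\top .
\tag{3}
$$

## 3 Simplified calculation of the RW components

### 3.1 The PMM cross-moment as an expectation

Suppose that $G$ is continuously differentiable on an interval containing the donor predictions. Let $b$ be the endpoint of the selected donor's interval on the side where $T$ falls. That is, $b=u_J$ if $T>a_J$, and $b=\ell_J$ otherwise. Then, in every sample,
$$
\boxed{\;\mathcal K=E_*\{D\,(x_0-x_J)^\top\},
\qquad
D=\frac{f(b)}{f(T)}\,G'(2T-a_J).\;}
\tag{4}
$$
If $b$ is infinite, then $D=0$ by our convention. Otherwise $2T-a_J$ lies between two donor predictions, so $D$ is well defined.

This identity explains the limit. When donors are dense on the scale $s$, the density ratio is close to one. When $s$ is also small, $2T-a_J$ is close to $t$. The cross-moment is then approximately $G'(t)$ times the expected difference between the predictors of the recipient and its donor.

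### 3.2 Limit with known matching coefficients

**Main theorem.** Fix $x_0$, $t$ and $G$. Let $N\to\infty$, with $s=s_N$ and $k=k_N$ nonrandom, and assume the following.

- **(C1)** The donor predictions lie in a compact interval $I$ with $t$ in its interior. If $h=h_N$ is the largest of the $N+1$ gaps into which they divide $I$, then $s\to0$ and $kh/s\to_p0$.
- **(C2)** The function $G$ is continuously differentiable on $I$, with $\|G'\|\le L$.
- **(C3)** Given the predictions, the vectors $x_j$ are pairwise uncorrelated, $\|x_j\|^2$ has expectation at most a constant $C$, and $x_j$ has mean $\mu_x(a_j)$. The function $\mu_x$ is continuous at $t$.

Then
$$
\mathcal K\ \to_p\ G'(t)\{x_0-\mu_x(t)\}^\top .
\tag{5}
$$

The result of YMW is the case of fixed $k$ and conditionally independent donor predictors. Appendix A.1 proves (4) and (5) directly from the definitions.

### 3.3 Parametric imputation and the assembled estimator

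For completeness we also treat the parametric variance formula of YMW. Let $q_\psi$ be the imputation density, let $\psi^*$ and $\beta^*$ be the limiting parameters, and set
$$
g_i(\psi,\beta)=\int U(O_i,z;\beta)\,q_\psi(z\mid O_i)\,dz,
\qquad g_i=g_i(\psi^*,\beta^*).
$$
Imputation $p$ uses $\psi^{(p)}=\hat\psi+n^{-1/2}\xi_p$, where the $\xi_p$ are independent and centered given the observed data. Given the data and these draws, missing values are generated from $q_{\psi^{(p)}}$, independently over records and imputations. Write
$$
M_p(\beta)=\sqrt n\,P_n\{U_i^{(p)}(\beta)-g_i(\psi^{(p)},\beta)\}.
$$
YMW assume the usual smoothness, equicontinuity and moment conditions. We use them in the following form.

- **(R1)** $\hat\beta^{(p)}\to_p\beta^*$ and $\hat\psi-\psi^*=P_nd_i+o_p(n^{-1/2})$. Both $g_i$ and $d_i=d(O_i)$ are centered and square integrable.
- **(R2)** Near $(\psi^*,\beta^*)$, the function $g_i(\psi,\beta)$ has a continuous derivative with an integrable envelope. The expected derivative at that point is $(\kappa,-\tau)$, with $\tau$ nonsingular.
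- **(R3)** $M_p(\hat\beta^{(p)})-M_p(\beta^*)=o_p(1)$.
- **(R4)** $E(\xi_p\xi_p^\top)\to Q$ and $E[P_n\operatorname{Var}_{\psi^{(p)}}\{U_i(\beta^*)\mid O_i\}]\to V_{\rm mis}$, where $V_{\rm mis}=E[\operatorname{Var}_{\psi^*}\{U_i(\beta^*)\mid O_i\}]$.

When differentiation under the integral is permitted, $\kappa$ equals the RW cross-moment $E(US_{\rm mis}^\top)$, because the imputation score satisfies $\partial_\psi q_\psi=q_\psi S_{\rm mis}$.

For fixed $m$, Appendix A.2 shows that $\sqrt n(\hat\beta-\beta^*)$ differs by $o_p(1)$ from a centered vector whose covariance tends to
$$
V_m=\tau^{-1}\left\{\operatorname{Var}(g_i+\kappa d_i)+\frac{V_{\rm mis}+\kappa Q\kappa^\top}{m}\right\}(\tau^{-1})^\top .
\tag{6}
$$
If the empirical components converge to their population counterparts as $n$ and then $m$ increase, as YMW assume, then $n\hat\Gamma\to_pV_\infty=\lim_mV_m$.

Finally, under either imputation method, multiplying out the right-hand side verifies that
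$$
\hat\Delta=\frac1m\sum_{p=1}^mP_n(\bar U_i+\hat\kappa d_i^{(p)})(\bar U_i+\hat\kappa d_i^{(p)})^\top .
$$
Hence $\hat\Gamma$ is positive semidefinite whenever $\hat\tau$ is invertible. YMW obtain this from a two-term decomposition.

## 4 Discussion

Identity (4) expresses the PMM cross-moment through the same random draw that defines the donor probabilities. Its limit can then be read off for each fixed value of $Z$, and one domination bound handles both the normal tails and the extreme donors.

The identity makes no distributional assumption, so it also holds with fitted coefficients. For $t\in I$ it gives the sample-by-sample bound
$$
\Big\|\mathcal K-G'(t)\Big(x_0-\sum_jp_jx_j\Big)^{\!\top}\Big\|
\le \max_j\|x_0-x_j\|\;E_*\|D-G'(t)\|.
$$

The limit (5), like the original result, concerns one recipient and known matching coefficients. With fitted coefficients, (C3) need not hold. Consistency of the full fitted PMM variance estimator was left open by YMW and is not proved here. Our derivation of (6) is the standard linearization, shortened by expanding in both parameters at once, and we claim no new idea for it.

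## Appendix A. Derivations

### A.1 The PMM cross-moment

**Proof of the identity (4).** In (2), the vector $v_j$ occurs in $\dot p_j$, in $\dot p_{j+k}$ through $\ell_{j+k}=u_j$, and in $\dot p_{j-k}$ through $u_{j-k}=\ell_j$. Collecting its coefficients in (3) gives $\mathcal K=\sum_jW_jv_j^\top$, where
$$
W_j=\frac{f(u_j)\{G(a_{j+k})-G(a_j)\}+f(\ell_j)\{G(a_j)-G(a_{j-k})\}}{2k}.
\tag{7}
$$
The map $y\mapsto2y-a_j$ sends $\ell_j,a_j,u_j$ to $a_{j-k},a_j,a_{j+k}$. By the fundamental theorem of calculus and then (1),
$$
W_j=\frac1k\int_{a_j}^{u_j}f(u_j)G'(2y-a_j)\,dy
+\frac1k\int_{\ell_j}^{a_j}f(\ell_j)G'(2y-a_j)\,dy
=E_*[D\,\mathbf 1\{J=j\}].
\tag{8}
$$
Multiplying by $v_j^\top$ and summing over $j$ proves (4). $\square$

**Proof of the limit (5).** Suppose first that the predictions are nonrandom, so that $kh/s\to0$ and hence $kh\to0$. Use the same $Z$ for every $N$, and the same independent uniform variable to choose $J$ within the pool.

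*Mean.* When $b$ is finite, $T$ lies between $a_J$ and $b$, which are at most $kh$ apart. With $\eta=(b-T)/s$, we therefore have
$$
|T-a_J|\le kh,\qquad |\eta|\le kh/s,\qquad
\frac{f(b)}{f(T)}=\exp(-Z\eta-\eta^2/2).
\tag{9}
$$
Since $D=0$ when $b$ is infinite, $\|D\|\le Le^{|Z|}$ as soon as $kh\le s$.

The endpoint $b$ can be infinite only if $T\le a_k$ or $T>a_{N-k+1}$, and these two predictions are within $kh$ of the respective ends of $I$. For fixed $Z$, $T$ tends to the interior point $t$, so $b$ is eventually finite. Then (9) gives $a_J\to t$ and $D\to G'(t)$. Also $\|\mu_x(a_J)\|\le\sqrt C$ by (C3). By (4) and dominated convergence,
$$
E\mathcal K=E_*[D\{x_0-\mu_x(a_J)\}^\top]\ \to\ G'(t)\{x_0-\mu_x(t)\}^\top .
$$

*Variance.* Since $f\le1/s$, (7) gives $\|W_j\|\le Lh/s$, while (8) gives $\sum_j\|W_j\|\le E_*\|D\|$. The $x_j$ are uncorrelated, so for large $N$,
$$
E\|\mathcal K-E\mathcal K\|^2\le C\sum_j\|W_j\|^2\le CL^2\,\frac hs\,E_*e^{|Z|}\ \to\ 0 .
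$$
Thus (5) holds in mean square.

*Random predictions.* Let $r_N$ be the mean squared error in (5), conditional on the predictions. Every subsequence has a further subsequence along which $kh/s\to0$ almost surely. Along it, $r_N\to0$ almost surely by the case just proved. Hence $r_N\to_p0$. By Markov's inequality, the error in (5) exceeds $\varepsilon$ with probability at most $E\min(1,r_N/\varepsilon^2)$, which tends to zero. $\square$

### A.2 Parametric imputation

**A joint expansion.** By (R1) and (R4), $(\psi^{(p)},\hat\beta^{(p)})\to_p(\psi^*,\beta^*)$. By (R2) and dominated convergence, the expected oscillation of the derivative of $g_i(\psi,\beta)$ over a shrinking neighborhood of that point tends to zero. Markov's inequality and the law of large numbers then show that the derivative of $P_ng_i(\psi,\beta)$ is $(\kappa,-\tau)+o_p(1)$, uniformly on the segment joining the two points. Using (R3), the estimating equation becomes
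$$
0=M_p(\beta^*)+\sqrt nP_ng_i
+\{\kappa+o_p(1)\}\sqrt n(\psi^{(p)}-\psi^*)
-\{\tau+o_p(1)\}\sqrt n(\hat\beta^{(p)}-\beta^*)+o_p(1).
$$
The first three terms are $O_p(1)$ by (R1) and (R4). Solving and averaging over $p$ gives
$$
\tau\sqrt n(\hat\beta-\beta^*)
=\sqrt nP_n(g_i+\kappa d_i)+\frac1m\sum_p\kappa\xi_p+\frac1m\sum_pM_p(\beta^*)+o_p(1).
$$

**Adding the covariances.** Reveal the observed data, then the $m$ parameter draws, and then the $m$ completed datasets, one at a time. Each of the $2m+1$ leading terms above is centered given what precedes it, so their covariances add. Condition (R4) and conditional independence over records now give (6).

The population counterparts of $\hat\Omega$, $\hat\kappa\hat\Lambda\hat\kappa^\top$ and $\hat C$ are
$$
E(g_ig_i^\top),\qquad \kappa E(d_id_i^\top)\kappa^\top,\qquad E(\kappa d_ig_i^\top+g_id_i^\top\kappa^\top).
$$
They sum to $\operatorname{Var}(g_i+\kappa d_i)$. Convergence of the components therefore gives $n\hat\Gamma\to_pV_\infty$ by continuous mapping. $\square$
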